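# A unique most robust smooth parametrization for causal effects under equi-confounding with an auxiliary instrument

Claude

*Autonomous unpublished manuscript*

## Abstract

Under equi-confounding, an instrumental variable from an auxiliary population identifies the average causal effect in a target population that has none. For a binary treatment and instrument, the existing estimator fits ten working models and is consistent if one of six sets of them is correct. We determine how much robustness can be gained by changing both the estimator and the functions that are modeled. By modeling the instrument given the treatment, we obtain a locally efficient estimator that fits nine models and, under regularity conditions, is asymptotically normal if one of sixteen sets is correct. We then prove matching lower bounds. They concern uniform consistency with a continuous covariate, working models that contain an intercept, and nuisance functions determined by the conditional law of the data given the covariates. Correct models for three continuous functions of this law never suffice, whereas four can. No smooth, variation independent parametrization tolerates more sets of misspecified models, of any given size, than the proposed one. Moreover, the proposed parametrization is the only one that attains this bound, up to reordering and local one-to-one transformations.

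## 1 Introduction

An instrumental variable (IV) that is available in one population can help to remove unmeasured confounding in another. Li, Liu, Ding and Geng (2024) formalized this idea through equi-confounding: given the covariates, the covariance between the treatment and the control potential outcome is common to the two populations. Their multiply robust (MR) estimator uses ten nuisance functions and is consistent when one of six sets of working models is correct. Each set has five or six members. One model, for the treatment probability at the baseline level of the IV, belongs to all six sets, so a single wrong model can void the guarantee. It is natural to ask which of these requirements come from the estimand and which come from the choice of nuisance functions.

Robustness is known to depend on this choice. For the conditional odds ratio, double robustness fails under the usual factorization of the likelihood but holds under another one (Robins and Rotnitzky, 2001; Chen, 2007; Tchetgen Tchetgen et al., 2010). Tailored parametrizations also underlie the estimators of Wang and Tchetgen Tchetgen (2018) and Evans et al. (2020). General theory treats a given parametrization or likelihood factorization (Molina et al., 2017; Ying, 2024), or characterizes estimands whose bias is a single product of two errors (Rotnitzky et al., 2021).

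Lower bounds have also been developed for specified nuisance functions. Robins and Ritov (1997) used rapidly oscillating conditional laws to rule out uniformly consistent estimation. Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) showed that products of nuisance errors are unavoidable for several classes of estimands. Such results leave open whether other nuisance functions would do better. To our knowledge, earlier work has not optimized multiple robustness over all smooth parametrizations.

In this paper, we solve this optimization problem for the equi-confounding estimand. We first construct a sixteenfold robust estimator. Its main ingredient is the regression of the IV on the treatment, which separates the bias from the auxiliary sample into one product for each treatment arm. We then give three converse results for uniformly consistent estimation with a continuous covariate and working models that contain an intercept. First, at least four working models must be correct, whichever continuous functions of the conditional law are modeled. Second, among smooth and variation independent parametrizations, ours tolerates the largest number of sets of $k$ wrong models, simultaneously for all $k$. Third, this property determines the parametrization up to reordering and local transformations. In particular, an optimal parametrization has to model the IV given the treatment.

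Section 2 introduces the estimand and the new nuisance functions. Section 3 develops the estimators. Section 4 presents the lower bounds and the uniqueness theorem, and Section 5 discusses their scope. The supplementary material at the end of the paper contains all proofs.

## 2 Notation, assumptions, and reparametrization

We observe $n$ independent copies of $O=(V,R,RZ,X,Y)$. Here $V$ is a covariate vector, $X$ is a binary treatment, and $Y$ is an integrable outcome. The indicator $R$ is 0 in the target population and 1 in the auxiliary population, where a binary IV $Z$ is also recorded. Let $q=P(R=0)$. Table 1 collects the notation. We usually suppress the argument $V$.

**Table 1.** Functions of $V$ used in the paper, for $r,x\in\{0,1\}$.

| Notation | Definition | Description |
|---|---|---|
| $\omega$, $\gamma$ | $P(R=1\mid V)$, $(1-\omega)/\omega$ | Source probability and odds |
| $\mu_r$, $\sigma_r^2$ | $P(X=1\mid V,R=r)$, $\mu_r(1-\mu_r)$ | Treatment mean and variance |
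| $w_x$ | $P(X=x\mid V,R=1)$ | Auxiliary arm probability |
| $\kappa_x$, $\lambda$ | $E(Z\mid X=x,V,R=1)$, $\kappa_1-\kappa_0$ | Reverse regression and its slope |
| $a_x$ | See (1) | Auxiliary structural mean |
| $\rho$ | See (1) | Confounding covariance |
| $g_x$, $\beta_0$ | See (2), $g_1-g_0$ | Target structural mean and effect |

### 2.1 Preliminary assumptions

We maintain the following condition throughout.

**Assumption 1 (Positivity and relevance).** Almost surely, $\omega,\mu_0,\mu_1,\kappa_0,\kappa_1\in(0,1)$ and $\lambda\neq0$.

Since $\mathrm{Cov}(Z,X\mid V,R=1)=\sigma_1^2\lambda$, the last condition is the usual IV relevance. The following equations then define $a_0,a_1,\rho,g_0,g_1$ uniquely:

$$
E(Y-a_X\mid Z,V,R=1)=0,\qquad \rho=E\{X(Y-a_X)\mid V,R=1\}, \tag{1}
$$

$$
E\{1(X=x)(Y-g_x)\mid V,R=0\}=(2x-1)\rho\qquad(x=0,1). \tag{2}
$$

Our estimand is

$$
\tau=E(\beta_0\mid R=0),
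$$

which is the functional $\tau^{\rm e}$ of Li et al. (2024). Their causal model assumes latent ignorability, a valid IV, no additive interaction between the treatment and the unmeasured confounders, and equi-confounding. In that model, $a_x=E(Y_x\mid V,R=1)$, $g_x=E(Y_x\mid V,R=0)$, and $\rho=\mathrm{Cov}(X,Y_0\mid V,R)$, where $Y_x$ is the potential outcome. Thus $\tau$ is the average causal effect in the target population. As in their estimation theory, we treat $\tau$ as a functional of an otherwise unrestricted observed data law.

### 2.2 A new parametrization

We propose to model the nine functions

$$
\Delta=(\kappa_0,a_0,\kappa_1,a_1,\omega,\rho,\mu_0,g_0,g_1).
$$

Define

$$
C(O;\Delta)=\frac{(\kappa_X-Z)(Y-a_X)}{\lambda},\qquad
\Lambda(O;\Delta)=(1-R)\rho+R\gamma\{C(O;\Delta)-\rho\},
$$

$$
\psi(O;\Delta)=(1-R)\beta_0+\frac{(1-R)(X-\mu_0)(Y-g_X)-\Lambda(O;\Delta)}{\sigma_0^2}.
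$$

A prime marks a quantity computed from candidate functions $\Delta'$.

**Lemma 1.** *The efficient influence function (EIF) of $\tau$, when square integrable, is $\{\psi(O;\Delta)-(1-R)\tau\}/q$. For any $\Delta'$ with $\omega',\mu_0'\in(0,1)$ and $\lambda'\ne0$,*

$$
E\{\psi(O;\Delta')\mid V\}=(1-\omega)\Big\{\beta_0+\frac{b}{\mu_0'(1-\mu_0')}\Big\}, \tag{3}
$$

*where*

$$
\begin{aligned}
b={}&(\mu_0-\mu_0')\{(1-\mu_0')(g_1-g_1')+\mu_0'(g_0-g_0')\}\\
&+\Big(1-\frac{\gamma'}{\gamma}\Big)(\rho-\rho')
+\frac{\gamma'}{\gamma\lambda'}\sum_{x=0}^1w_x(\kappa_x-\kappa_x')(a_x-a_x').
\end{aligned} \tag{4}
$$

The EIF itself is due to Li et al. (2024). Lemma 1 shows that it can be evaluated without any treatment propensity score in the auxiliary population.

The function $h(Z)=(Z-\kappa_0)/\lambda$ solves $E\{h(Z)\mid X,V,R=1\}=X$, and $C=\{X-h(Z)\}(Y-a_X)$. Scores of this type are familiar for linear functionals of an IV regression (Severini and Tripathi, 2012; Bennett et al., 2022). What we gain by describing $h$ through $(\kappa_0,\kappa_1)$ is the last sum in (4). An error in $\kappa_x$ multiplies only the error in $a_x$ from the same arm.

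## 3 Multiply robust estimation

### 3.1 MR estimation with parametric working models

Formula (4) suggests the following requirement on the set of correct models:

$$
(\kappa_0\text{ or }a_0)\ \text{ and }\ (\kappa_1\text{ or }a_1)\ \text{ and }\ (\omega\text{ or }\rho)\ \text{ and }\ (\mu_0\text{ or both }g_0,g_1). \tag{5}
$$

Sixteen minimal sets satisfy (5). Eight have four members and eight have five. To realize all of them, we must fit the correct models consistently when the others are wrong.

We use logistic working models for $\kappa_0,\kappa_1,\omega,\mu_0$. We use linear working models for $a_x,\rho,g_x$, with regressor vectors $D_{a_x}(V)$, $D_\rho(V)$, $D_{g_x}(V)$. Let $\mathbb P_n$ be the sample mean.

First, fit the four logistic models by maximum likelihood in their respective subsamples. Second, fit $(a_0,a_1)$ by solving jointly

$$
\mathbb P_n\{D_{a_x}R(Z-\hat\kappa_{1-x})(Y-a_X)\}=0\qquad(x=0,1). \tag{6}
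$$

The equation for arm $x$ centers the IV at its mean in the opposite arm. Third, let $\hat C$ be the fitted version of $C$, and fit $\rho$ from

$$
\mathbb P_n\{D_\rho R(\hat C-\rho)\}=0. \tag{7}
$$

Fourth, let $\hat\Lambda$ be the fitted version of $\Lambda$, and fit $g_x$ from

$$
\mathbb P_n\big[D_{g_x}\{(1-R)1(X=x)(Y-g_x)-(2x-1)\hat\Lambda\}\big]=0\qquad(x=0,1). \tag{8}
$$

Equations (6)–(8) are linear in their unknown coefficients. The last two follow the principle of regressing robust pseudo-outcomes (Rotnitzky et al., 2017). The estimator is

$$
\hat\tau_{\rm mr}=\mathbb P_n\psi(O;\hat\Delta)\big/\mathbb P_n(1-R).
$$

Let $\bar\Delta$ be the result of the same four steps with $E$ in place of $\mathbb P_n$.

**Assumption 2 (Regularity).** For some $c>0$: (i) $q\ge c$ and $|\bar\kappa_1-\bar\kappa_0|\ge c$; (ii) the population logistic maximizers exist, and their norms, the norms of all regressors, and $E(Y^2)$ are at most $1/c$; (iii) the logistic information matrices at these maximizers, and the coefficient matrices of the population versions of (6)–(8), have all singular values at least $c$.

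**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that the correct working models satisfy (5). Then $n^{1/2}(\hat\tau_{\rm mr}-\tau)$ is asymptotically normal with mean zero. The estimator is uniformly consistent over all such laws with a common $c$. If all nine models are correct, it attains the semiparametric efficiency bound.*

**Remark 1.** The proofs of (3) and of the robustness statements in Theorem 1 do not use that $Z$ is binary. They apply to any IV with values in $[0,1]$ for which (1) holds, with the same logistic estimating equations for $\kappa_x$. A continuous IV therefore needs no conditional density model. We claim efficiency only for binary $Z$.

### 3.2 Flexible MR estimation

The same score can be used with cross-fitting (Chernozhukov et al., 2018). Split the sample into a fixed number of folds of comparable size. Define $\hat\tau_{\rm cf}$ like $\hat\tau_{\rm mr}$, but evaluate each summand at functions fitted outside its fold. Let $\|\cdot\|$ be the $L_2$ norm under the law of $V$.

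**Theorem 2.** *Suppose that Assumption 1 holds and that $Y$ and all true and fitted functions are bounded by a constant. Suppose that the true and fitted functions satisfy $\omega,\mu_0\in[c,1-c]$ and $|\lambda|\ge c$ for some $c>0$. For each fold, suppose that the nine fits are $L_2$ consistent and*

$$
\sum_{x=0}^1\big(\|\hat\kappa_x-\kappa_x\|\,\|\hat a_x-a_x\|+\|\hat\mu_0-\mu_0\|\,\|\hat g_x-g_x\|\big)+\|\hat\omega-\omega\|\,\|\hat\rho-\rho\|=o_P(n^{-1/2}).
$$

*Then $\hat\tau_{\rm cf}$ is asymptotically linear with the EIF as its influence function.*

## 4 Lower bounds over all parametrizations

### 4.1 Parametrizations and tolerable sets

For the lower bounds, we let $V$ be uniform on $[0,1]$ and take the conditional law $p_v$ of $(R,RZ,X,Y)$ given $V=v$ from a finite-dimensional family. The map $v\mapsto p_v$ can be any measurable function.

Fix $J\ge2$ linearly independent distributions on the real line, with finite variances and means that are not all equal. In each of the six cells of $(R,RZ,X)$, let the law of $Y$ be a mixture of them. Point masses give any finitely supported outcome, including a binary one, and densities give continuous outcomes. A conditional law is then a vector $p$ of $6J$ positive weights that sum to one. Let $\mathcal P$ be the set of such vectors with $\lambda(p)\ne0$. It is open in an affine space of dimension $m=6J-1$.

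A *parametrization* is a $C^1$ diffeomorphism $\theta=(\theta_1,\ldots,\theta_m)$ from a nonempty connected open set $\Omega\subset\mathcal P$ onto an open subset of $\mathbb R^m$. Its nuisance functions are $v\mapsto\theta_j(p_v)$. This is the local, smooth form of variation independence.

A shorter list of $C^1$ functions with linearly independent differentials can be completed to a parametrization near any point, with the added functions left unmodeled. Both $\Delta$ and the ten functions of Li et al. (2024) are such lists; see Section S2.

Let $S$ be a set of functions on $\Omega$, and let $B\subset\Omega$. Define

$$
\mathcal M_S(B)=\{\text{laws with }p_v\in B\text{ for all }v\text{ and }\vartheta(p_v)\text{ constant in }v\text{ for each }\vartheta\in S\}.
$$

The constants are unknown. Thus the members of $S$ follow intercept-only models, and nothing else is modeled.

**Definition 1.** The set $S$ is *sufficient* if every point of $\Omega$ has a neighborhood $B$ such that some estimator of $\tau$ is uniformly consistent over $\mathcal M_S(B)$. A set $T\subset\{1,\ldots,m\}$ is *tolerable* for $\theta$ if $\{\theta_j:j\notin T\}$ is sufficient. Let $N_k(\theta)$ be the number of tolerable sets of size $k$.

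This definition asks little of an estimator. It may depend on $S$ and $B$, it may use the law of $V$, and it may converge arbitrarily slowly. Moreover, a working model that contains the constant functions includes the intercept-only model. If $S$ is not sufficient, then correct working models of this kind for $S$ cannot guarantee uniform consistency.

### 4.2 At least four models must be correct

Our first bound needs neither differentiability nor variation independence.

**Theorem 3.** *For each $p\in\mathcal P$ there are $c,r_0>0$ with the following property. Let $B$ be the closed ball of radius $r\in(0,r_0]$ about $p$, and let $S$ consist of any three continuous real functions on $B$. Then, for every $n$ and every estimator $\hat\tau$,*

$$
\sup_{P\in\mathcal M_S(B)}P\{|\hat\tau-\tau(P)|\ge cr^2\}\ge\frac12 .
$$

By Theorem 1, four functions can suffice, for example $(\kappa_0,\kappa_1,\omega,\mu_0)$. Hence four is the exact minimum. The proof of Theorem 3 shows that the second derivative of $(1-\omega)\beta_0$ is definite on a four-dimensional subspace, and then applies the Borsuk–Ulam theorem. The same construction limits the rate conditions for flexible estimation.

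**Corollary 1.** *Let $\theta$ be a $C^2$ parametrization, let $p\in\Omega$, and let $0<\epsilon_1\le\cdots\le\epsilon_m\le1$. Consider the laws with $p_v\in\Omega$ and $|\theta_j(p_v)-\theta_j(p)|\le\epsilon_j$ for all $j$ and $v$. There is $c>0$, depending only on $\theta$ and $p$, such that every estimator has error at least $c\min(\epsilon_1,\epsilon_4^2)$ with worst-case probability at least $1/2$ over these laws.*

Here $\theta_j(p)$ plays the role of a preliminary estimate with accuracy $\epsilon_j$. Suppose that only these accuracies are known and that all are of larger order than $n^{-1/2}$. Then root-$n$ estimation requires at least four of them to be $O(n^{-1/4})$, in every such parametrization. Theorem 2 shows that all but four can be slower.

### 4.3 Optimality and uniqueness

Define integers $N_k^*$ by

$$
\sum_{k=0}^mN_k^*s^k=(1+2s)^3(1+3s+s^2)(1+s)^{m-9}. \tag{9}
$$

They count the sets of $k$ wrong models that (5) allows. The last factor accounts for the coordinates that need no model.

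**Theorem 4.** *Every parametrization satisfies $N_k(\theta)\le N_k^*$ for all $k$. If nine of its coordinates are the members of $\Delta$, then equality holds for all $k$, and its sufficient sets are exactly those that satisfy (5).*

The bound allows a different estimator for each tolerable set, yet the single estimator $\hat\tau_{\rm mr}$ attains it. The theorem also shows that the asymmetry in (5) is unavoidable. No change of coordinates produces four pairs such that either member of each pair suffices.

**Corollary 2.** *Take any list of $C^1$ functions on $\Omega$ with linearly independent differentials. Select each independently with probability $\alpha\in(0,1)$. The probability that the selected set is sufficient is at most*

$$
(2\alpha-\alpha^2)^3(\alpha+\alpha^2-\alpha^3),
$$

*and $\Delta$ attains this value. In particular, at most 270 of the 1024 subsets of a list of ten such functions are sufficient.*

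The next theorem identifies all optimal parametrizations.

**Theorem 5.** *A parametrization satisfies $N_k(\theta)=N_k^*$ for all $k$ if and only if its coordinates can be ordered so that, near every point of $\Omega$,*

*(i) $\theta_1,\ldots,\theta_7$ are one-to-one $C^1$ functions of $\kappa_0,a_0,\kappa_1,a_1,\omega,\rho,\mu_0$, respectively;*

*(ii) the pair $(\theta_8,\theta_9)$ is a one-to-one $C^1$ function of $(g_0,g_1)$.*

Thus one may choose link functions, and one may replace $(g_0,g_1)$ by an equivalent pair such as $(g_0,\beta_0)$. Any other change to the nine modeled functions reduces the number of tolerable sets.

### 4.4 Comparison

Let $\pi=P(Z=1\mid V,R=1)$. Let $\mu_0^X$ and $\mu_0^Y$ be the means of $X$ and $Y$ given $(Z=0,V,R=1)$, and let $\delta^X=E(X\mid Z=1,V,R=1)-\mu_0^X$. Write $\beta_1=a_1-a_0$ and $\phi_0=g_0$. The six sets of Li et al. (2024) combine one of

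$$
(\pi,\mu_0^X,\delta^X),\quad(\mu_0^X,\mu_0^Y,\beta_1)
$$

with one of

$$
(\omega,\mu_0),\quad(\omega,\beta_0,\phi_0),\quad(\mu_0,\beta_0,\rho).
$$

Their ten functions are in one-to-one correspondence with $(\Delta,\mu_1)$. Table 2 compares the two guarantees on these lists of equal length.

**Table 2.** Numbers of sets of $k$ wrong models, out of ten, under which consistency is guaranteed.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | Total |
|---|---|---|---|---|---|---|---|---|
| Li et al. (2024) | 1 | 9 | 27 | 31 | 14 | 2 | 0 | 84 |
| $\hat\tau_{\rm mr}$ | 1 | 10 | 40 | 81 | 86 | 44 | 8 | 270 |

Their first auxiliary triple determines $(\kappa_0,\kappa_1)$, and the second determines $(a_0,a_1)$. Each of their six sets therefore determines a set that satisfies (5). The parametric models themselves need not be nested, because a linear or logistic form for one list need not induce the same form for the other.

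## 5 Discussion

For the equi-confounding estimand, the choice of nuisance functions has an essentially unique best answer within the class of Section 4.1. The resulting estimator requires four logistic regressions and three linear steps, and it remains locally efficient.

The lower bounds have three limitations. First, they concern uniform consistency when unmodeled functions may vary arbitrarily with a continuous covariate. Smoothness or structural restrictions can permit more, as in the higher-order robustness of Lipkovitz (2026). Second, Theorems 4 and 5 require variation independence. They do not cover redundant lists, such as several candidate models for one function (Han and Wang, 2013), although Theorem 3 still applies to any three members of such a list. Third, our criterion counts all tolerable sets of each size. We make no claim about the largest possible number of minimal sufficient sets, a count that ignores how many correct models each set demands. In applications, subject knowledge may also make some functions easier to model than others.

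## Supplementary material

### S1 Proofs for Sections 2 and 3

**Proof of Lemma 1.** By (1), $E\{(\kappa_X'-Z)(Y-a_X)\mid V,R=1\}=\lambda'\rho$. Conditioning on $X$ gives

$$
E\{(\kappa_X'-Z)(a_X-a_X')\mid V,R=1\}=\sum_xw_x(\kappa_x'-\kappa_x)(a_x-a_x').
$$

Hence

$$
E\{C(O;\Delta')\mid V,R=1\}=\rho-\frac1{\lambda'}\sum_xw_x(\kappa_x-\kappa_x')(a_x-a_x'). \tag{S1}
$$

Since $\omega=(1-\omega)/\gamma$, it follows that

$$
\frac{E\{\Lambda(O;\Delta')\mid V\}}{1-\omega}=\rho-\Big(1-\frac{\gamma'}\gamma\Big)(\rho-\rho')-\frac{\gamma'}{\gamma\lambda'}\sum_xw_x(\kappa_x-\kappa_x')(a_x-a_x'). \tag{S2}
$$

By (2),

$$
\begin{aligned}
&E\{(X-\mu_0')(Y-g_X')\mid V,R=0\}\\
&\quad=\rho+\mu_0(1-\mu_0')(g_1-g_1')-(1-\mu_0)\mu_0'(g_0-g_0')\\
&\quad=\rho+\mu_0'(1-\mu_0')(\beta_0-\beta_0')+(\mu_0-\mu_0')\{(1-\mu_0')(g_1-g_1')+\mu_0'(g_0-g_0')\}.
\end{aligned}
$$

Substituting this and (S2) into the definition of $\psi$ proves (3).

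In our notation, Theorem 2 of Li et al. (2024) states that the EIF is $\{\psi-(1-R)\tau\}/q$ with $C$ replaced by

$$
\Big\{X-\mu_1-\frac{\sigma_1^2(Z-\pi)}{\pi(1-\pi)\delta^X}\Big\}(Y-a_X).
$$

Both $\pi(1-\pi)\delta^X$ and $\sigma_1^2\lambda$ equal $\mathrm{Cov}(Z,X\mid V,R=1)$. Also, $\kappa_X-\pi=\lambda(X-\mu_1)$. The expression in braces is therefore $(\kappa_X-Z)/\lambda$, and the two formulas agree. ∎

**Proof of Theorem 1.** We first show that $b=0$ at $\Delta'=\bar\Delta$. A correct logistic model has the true function as its population fit, whatever the other models are. By (1), the population version of (6) is

$$
E\Big\{D_{a_x}\,\omega\sum_{u=0}^1w_u(\kappa_u-\bar\kappa_{1-x})(a_u-\bar a_u)\Big\}=0\qquad(x=0,1). \tag{S3}
$$

By (5), one of the following cases occurs.

- Both $\kappa$ models are correct. Then $\bar\kappa_x=\kappa_x$ for both $x$.
- Both $a$ models are correct. The true coefficients solve (S3), and the solution is unique by Assumption 2. Thus $\bar a_x=a_x$ for both $x$.
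- The models for $\kappa_{1-x}$ and $a_x$ are correct for some $x$. The term $u=1-x$ then vanishes from equation $x$, so the coefficient matrix is block triangular. Its diagonal blocks are nonsingular because the matrix is. Equation $x$ now gives $\bar a_x=a_x$.

In every case, $(\kappa_x-\bar\kappa_x)(a_x-\bar a_x)=0$ for both $x$.

By (S1), the population version of (7) becomes $E\{D_\rho\,\omega(\rho-\bar\rho)\}=0$. Hence $\bar\rho=\rho$ if its model is correct. By (5), $(\gamma-\bar\gamma)(\rho-\bar\rho)=0$, so (S2) gives $E\{\Lambda(O;\bar\Delta)\mid V\}=(1-\omega)\rho$. By (2), the population version of (8) becomes

$$
E\{D_{g_x}(1-R)1(X=x)(g_x-\bar g_x)\}=0.
$$

Hence $\bar g_x=g_x$ if its model is correct. The first term of (4) therefore vanishes as well, and $E\psi(O;\bar\Delta)=q\tau$.

The rest is standard estimating equation theory (Newey and McFadden, 1994). Let $\bar\Theta$ collect the population coefficients. Under Assumption 2, $\bar\Theta$ is bounded, and all denominators are bounded away from zero on a ball of fixed radius about it. On this ball, the estimating functions, $\psi$, and their first two derivatives are bounded by a constant times $1+|Y|$. The stacked equations have a block triangular population Jacobian with bounded inverse. All these constants depend only on $c$ and the model dimensions.

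By Chebyshev's inequality, the sample equations and their Jacobian at $\bar\Theta$ are within $O_P(n^{-1/2})$ of their means, uniformly over the laws. Concavity for the logistic steps and matrix inversion for the linear steps then give $\hat\Theta-\bar\Theta=O_P(n^{-1/2})$ uniformly. This proves uniform consistency of $\hat\tau_{\rm mr}$. A Taylor expansion gives asymptotic linearity of $\hat\Theta$ and $\hat\tau_{\rm mr}$, and hence asymptotic normality.

If all models are correct, then $\bar\Delta=\Delta$. By (3) and (4), the derivative of $E\psi$ with respect to the coefficients is zero at $\bar\Theta$. Estimation of the coefficients thus has no first-order effect, and the influence function is the EIF. ∎

**Proof of Theorem 2.** Under the stated bounds, $\psi$ is Lipschitz in $\Delta$. Condition on the training data of a fold. By Chebyshev's inequality and $L_2$ consistency, the centered fold average of $\psi(O;\hat\Delta)-\psi(O;\Delta)$ is $o_P(n^{-1/2})$. Its conditional mean is $o_P(n^{-1/2})$ by (3), (4), and the Cauchy–Schwarz inequality. Therefore

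$$
\hat\tau_{\rm cf}-\tau=\frac{\mathbb P_n\{\psi(O;\Delta)-(1-R)\tau\}}{\mathbb P_n(1-R)}+o_P(n^{-1/2}),
$$

and $\mathbb P_n(1-R)\to q$ in probability. ∎

### S2 Preliminaries for the lower bounds

**Coordinates.** The functions $(\omega,\mu_0,\mu_1,\kappa_0,\kappa_1)$ are smooth coordinates for the law of $(R,RZ,X)$. With this law fixed, the six cell means of $Y$ vary freely.

By (1), $(a_0,a_1,\rho)$ is an invertible linear function of the auxiliary means of $(Y,ZY,XY)$. These three means vary freely because $1,Z,X$ are linearly independent on the four auxiliary cells. By (2), with $\rho$ fixed, $(g_0,g_1)$ is a translation of the two target cell means. Thus the ten functions $(\Delta,\mu_1)$ have linearly independent differentials.

The same holds for the ten functions in Section 4.4. Indeed, $(\pi,\mu_0^X,\delta^X)$ and $(\kappa_0,\kappa_1,\mu_1)$ are two coordinate systems for the auxiliary law of $(Z,X)$, and $\mu_0^Y=a_0+\beta_1\mu_0^X$.

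Put

$$
\chi=(1-\mu_0)g_1+\mu_0g_0,\qquad \xi=(\kappa_0,a_0,\kappa_1,a_1,\gamma,\rho,\mu_0,\chi).
$$

Then $g_1=\chi+\mu_0\beta_0$ and $g_0=\chi-(1-\mu_0)\beta_0$. Near each point of $\mathcal P$ we therefore have smooth coordinates $(\xi,\beta_0,\mu_1,\zeta)$, where $\zeta$ has $m-10$ components.

**The second-order form.** Let $G(p)=\{1-\omega(p)\}\beta_0(p)$, so that

$$
\tau=\int G(p_v)\,\mathrm dv\Big/\int\{1-\omega(p_v)\}\,\mathrm dv.
$$

Write $b(p,p')$ for (4) with unprimed quantities evaluated at $p$ and primed quantities at $p'$. The left side of (3) is affine in $p$, and $b(p,p')=O(|p-p'|^2)$ as $p\to p'$. The left side is therefore the tangent plane of $G$ at $p'$:

$$
G(p')+\mathrm dG_{p'}(p-p')-G(p)=\frac{1-\omega(p)}{\sigma_0^2(p')}\,b(p,p'). \tag{S4}
$$

Since $(1-\mu_0)\,\mathrm dg_1+\mu_0\,\mathrm dg_0=\mathrm d\chi+\beta_0\,\mathrm d\mu_0$, formula (4) gives $b(p+u,p)=H_p(u)+o(|u|^2)$, where $H$ is the quadratic form

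$$
H=\frac{1-\mu_1}{\lambda}\,\mathrm d\kappa_0\,\mathrm da_0+\frac{\mu_1}{\lambda}\,\mathrm d\kappa_1\,\mathrm da_1+\frac1\gamma\,\mathrm d\gamma\,\mathrm d\rho+\mathrm d\mu_0\,(\mathrm d\chi+\beta_0\,\mathrm d\mu_0). \tag{S5}
$$

This is a sum of four products of eight independent linear forms. Thus $H$ has four positive and four negative eigenvalues, and its kernel is $\{\mathrm d\xi=0\}$.

The coefficients of $H$ depend on $\beta_0$ and $\mu_1$, although these two coordinate directions lie in its kernel. We exploit this through the following observation.

**(F)** If the differential of a $C^1$ function vanishes on the kernel of $H$ throughout an open set, then locally the function depends on $\xi$ alone. At a fixed $\xi$, its differential is therefore the same linear form in $\mathrm d\xi$ for all nearby $(\beta_0,\mu_1)$.

The next lemma uses the oscillation device of Robins and Ritov (1997).

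**Lemma S1.** *Let $t\in(0,1)$, and let $p$, $p'$ and $\bar p=tp+(1-t)p'$ belong to $\mathcal P$. Suppose that*

$$
e=|tG(p)+(1-t)G(p')-G(\bar p)|>0.
$$

*Consider the law $\bar P$ with $p_v\equiv\bar p$ together with all laws with $p_v\in\{p,p'\}$. Over this class, $\sup_PP\{|\hat\tau-\tau(P)|\ge e/3\}\ge1/2$ for every $n$ and $\hat\tau$.*

*Proof.* Divide $[0,1]$ into $M$ equal intervals. Draw a random law $P$ by assigning to each interval, independently, $p$ with probability $t$ and $p'$ otherwise. With probability at least $1-n^2/M$, the sampled covariates fall in distinct intervals. Given such covariates, the sample averaged over the assignments has the same distribution as under $\bar P$. Hence the two sample distributions are within $n^2/M$ in total variation.

The function $\omega$ is affine in $p$. By the law of large numbers, as $M\to\infty$, $|\tau(P)-\tau(\bar P)|$ converges in probability to $e/\{1-\omega(\bar p)\}\ge e$.

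Let $A=\{|\hat\tau-\tau(\bar P)|<e/3\}$. If $\bar P(A)\le1/2$, the claim holds at $\bar P$. Otherwise, for large $M$, the averaged probability that $A$ occurs and $|\tau(P)-\tau(\bar P)|\ge2e/3$ exceeds $1/2$. The claim then holds at some realization of $P$. ∎

For a parametrization $\theta$, write $H=\sum_{i,j}H_{ij}\,\mathrm d\theta_i\,\mathrm d\theta_j$ with a symmetric matrix $(H_{ij})$. This matrix is continuous on $\Omega$ and has rank eight.

**Lemma S2.** *Let $T$ be tolerable. Every point of $\Omega$ has a neighborhood in which*

$$
b(p,p')=0\quad\text{whenever }\theta_j(p)=\theta_j(p')\text{ for all }j\notin T. \tag{S6}
$$

*Moreover, $H_{ij}=0$ on $\Omega$ for all $i,j\in T$.*

*Proof.* Let $S=\{\theta_j:j\notin T\}$, and take a convex neighborhood $B$ as in Definition 1. If $p,p'\in B$ agree on $S$, then all laws in Lemma S1 belong to $\mathcal M_S(B)$. This includes $\bar P$, under which every nuisance function is constant. Uniform consistency forces $e=0$ for every $t$. Thus $G$ is affine on the segment from $p'$ to $p$, and (S4) gives (S6).

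Now let $p$ approach $p'$ along a straight line in the $\theta$ coordinates on which only the coordinates in $T$ change. Then (S6) shows that $H_{p'}$ vanishes on the span of $\{\partial/\partial\theta_j:j\in T\}$. Polarization gives the second claim. ∎

### S3 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** By (S5), $H_p$ is positive definite on some four-dimensional subspace $\mathcal V$. Apply (S4) to the pairs $(p+u,p)$ and $(p-u,p)$, and add. For some $c,r_0>0$ that do not depend on $S$, the closed ball of radius $r_0$ about $p$ lies in $\mathcal P$ and

$$
G(p)-\tfrac12\{G(p+u)+G(p-u)\}\ge3c|u|^2\qquad(u\in\mathcal V,\ |u|\le r_0). \tag{S7}
$$

The Borsuk–Ulam theorem states that a continuous map from a sphere in $\mathbb R^4$ to $\mathbb R^3$ takes the same value at some antipodal pair (Matoušek, 2003). Hence there is $u\in\mathcal V$ with $|u|=r$ such that all three functions in $S$ agree at $p+u$ and $p-u$. Apply Lemma S1 to these two points with $t=1/2$. All its laws belong to $\mathcal M_S(B)$, and $e\ge3cr^2$ by (S7). ∎

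**Proof of Corollary 1.** Use the same $u$ with $S=\{\theta_1,\theta_2,\theta_3\}$ and small $r$. For $j\le3$, the values $\theta_j(p+u)$ and $\theta_j(p-u)$ are equal, and their average is $\theta_j(p)+O(r^2)$. For $j\ge4$, we have $\theta_j(p\pm u)=\theta_j(p)+O(r)$. Take $r$ to be a small constant times $\min(\epsilon_1^{1/2},\epsilon_4)$. All laws in Lemma S1 then satisfy the accuracy constraints, and (S7) gives the claim. ∎

### S4 Proofs of Theorem 4 and Corollary 2

**Proof of Theorem 4.** Define a graph $\mathcal G$ on $\{1,\ldots,m\}$ by joining distinct $i$ and $j$ when $\{i,j\}$ is not tolerable. Subsets of tolerable sets are tolerable. Hence every tolerable set is independent in $\mathcal G$, meaning that it contains no edge. By Lemma S2, a nonzero off-diagonal entry $H_{ij}$ joins $i$ to $j$, and a nonzero diagonal entry $H_{jj}$ joins $j$ to every other vertex.

Choose $p_0\in\Omega$ at which $(H_{ij})$ has the largest number of nonzero entries. By continuity, its pattern of zeros is constant near $p_0$. A symmetric matrix of rank eight has a nonsingular principal submatrix of order eight. Let $I$ index one at $p_0$.

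*Step 1: some vertex in $I$ is joined to a vertex outside $I$.* Suppose not. Then, near $p_0$, $H_{jj}=0$ and $H_{jl}=0$ for all $j\in I$ and $l\notin I$. The block on $I$ remains nonsingular and the total rank is eight, so the block outside $I$ is zero. Thus

$$
H=\sum_{i,j\in I,\ i\ne j}H_{ij}\,\mathrm d\theta_i\,\mathrm d\theta_j,
$$

and the kernel of $H$ is $\{\mathrm d\theta_j=0:j\in I\}$.

By (F), at a fixed $\xi$ the forms $\mathrm d\theta_j$, $j\in I$, are a basis of the span of $\mathrm d\xi$, and this basis does not depend on $\beta_0$. Subtract (S5) at two nearby values of $\beta_0$, keeping $(\xi,\mu_1,\zeta)$ fixed. We find that $(\mathrm d\mu_0)^2$ has zero diagonal in this basis. If $\mathrm d\mu_0=\sum_{j\in I}c_j\,\mathrm d\theta_j$, its diagonal entries are $c_j^2$. Hence $\mathrm d\mu_0=0$, a contradiction.

*Step 2: subgraphs of $\mathcal G$.* Some term in the determinant of the block on $I$ is nonzero. It gives a permutation $\sigma$ of $I$ with $H_{j,\sigma(j)}(p_0)\neq0$ for all $j\in I$. Each even cycle of $\sigma$ is covered by disjoint edges of $\mathcal G$. Each odd cycle is covered by disjoint edges and one leftover vertex. The number of odd cycles, including fixed points, is even. Since $|I|=8$, at most two of them have length three or more.

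If there is no odd cycle, four disjoint edges cover $I$.

The same is true if there is a fixed point. In that case, the parity condition shows that there are at least as many fixed points as longer odd cycles. Fixed points are joined to all other vertices. We can therefore match each leftover vertex of a longer cycle to a fixed point, and match the remaining fixed points to each other.

In both cases, Step 1 extends one of the four edges to a ninth vertex. Thus $\mathcal G$ contains three edges and a path on three vertices, all vertex disjoint. The independent sets of this subgraph, counted by size, have generating polynomial

$$
(1+2s)^3(1+3s+s^2)=1+9s+31s^2+50s^3+36s^4+8s^5. \tag{S8}
$$

In the remaining case, the cycle lengths are $(3,3,2)$ or $(3,5)$. Add one isolated vertex to these cycles. The corresponding polynomials are

$$
\begin{aligned}
(1+3s)^2(1+2s)(1+s)&=1+9s+29s^2+39s^3+18s^4,\\
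(1+3s)(1+5s+5s^2)(1+s)&=1+9s+28s^2+35s^3+15s^4.
\end{aligned} \tag{S9}
$$

Both are bounded by (S8), coefficient by coefficient.

The other $m-9$ vertices contribute at most a factor $(1+s)^{m-9}$. This proves $N_k(\theta)\le N_k^*$. In the cases (S9), the inequality is strict for $k=2$.

*Step 3: attainment.* Suppose that $\theta$ includes $\Delta$. Use $\hat\tau_{\rm mr}$ with intercept-only models, and take a closed ball $B\subset\Omega$. If $p_v\in B$ for all $v$, the population fit is $\Delta(\bar p)$, where $\bar p=\int p_v\,\mathrm dv\in B$. The coefficient matrix of (6) is diagonal, with entries $\pm\omega w_x\lambda$ evaluated at $\bar p$. The other matrices in Assumption 2 are nonzero scalars that are continuous in $\bar p$. By compactness, Assumption 2 holds with a common $c$.

By Theorem 1, every set that satisfies (5) is sufficient. The complements of these sets are counted by (9), so the upper bound leaves no other tolerable set. ∎

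**Proof of Corollary 2.** Complete the list to a parametrization $\theta$ on a small ball, and select the added functions by the same rule. Restricting the domain and adding functions both preserve sufficiency. The required probability is therefore at most

$$
\sum_kN_k(\theta)(1-\alpha)^k\alpha^{m-k}\le\sum_kN_k^*(1-\alpha)^k\alpha^{m-k}.
$$

Setting $s=(1-\alpha)/\alpha$ in (9) gives the stated value. This value is the probability of (5), so $\Delta$ attains it. At $\alpha=1/2$ it equals $270/1024$. ∎

### S5 Proof of Theorem 5

Suppose that (i) and (ii) hold. On a small neighborhood, constancy of each of $\theta_1,\ldots,\theta_7$ and of the pair $(\theta_8,\theta_9)$ is equivalent to constancy of the corresponding members of $\Delta$. The sixteen sets that correspond to (5) are then sufficient, and Theorem 4 gives equality.

Conversely, suppose that $N_k(\theta)=N_k^*$ for all $k$. This excludes the cases (S9). The tolerable sets are independent in the subgraph counted by (S8), with the other $m-9$ vertices isolated. The two families have the same size, so they coincide. Label the edges of this subgraph

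$$
\{1,2\},\quad\{3,4\},\quad\{5,6\},\quad\{7,8\},\quad\{7,9\}.
$$

By Lemma S2, throughout $\Omega$,

$$
H=c_1\,\mathrm d\theta_1\,\mathrm d\theta_2+c_2\,\mathrm d\theta_3\,\mathrm d\theta_4+c_3\,\mathrm d\theta_5\,\mathrm d\theta_6+\mathrm d\theta_7\,(c_4\,\mathrm d\theta_8+c_5\,\mathrm d\theta_9) \tag{S10}
$$

for some functions $c_1,\ldots,c_5$. Since $H$ has rank eight, its kernel is the common null space of the eight linear forms in (S10). By (F), $\theta_1,\ldots,\theta_7$ are locally functions of $\xi$.

*Step 1: $\theta_7$ is a function of $\mu_0$.* Fix $\xi$, and regard $H$ as a form on $\mathbb R^8$ that depends on $(\beta_0,\mu_1)$. The hyperplane $\Pi=\{\mathrm d\theta_7=0\}$ does not depend on these two variables. Neither does the space

$$
\mathcal L=\mathrm{span}(\mathrm d\theta_1\,\mathrm d\theta_2,\ \mathrm d\theta_3\,\mathrm d\theta_4,\ \mathrm d\theta_5\,\mathrm d\theta_6)
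$$

of quadratic forms on $\Pi$. By (S10), $H|_\Pi\in\mathcal L$ for all $(\beta_0,\mu_1)$ in an open set.

Varying $\beta_0$ in (S5) shows that $(\mathrm d\mu_0)^2|_\Pi\in\mathcal L$. The forms $\mathrm d\theta_1,\ldots,\mathrm d\theta_6$ are independent on $\Pi$, so every nonzero member of $\mathcal L$ takes both signs. Hence $\mathrm d\mu_0$ vanishes on $\Pi$ and is proportional to $\mathrm d\theta_7$. Thus $\theta_7$ is locally a one-to-one function of $\mu_0$, and we may take $\theta_7=\mu_0$ in the local arguments below.

*Step 2: the three pairs at a fixed value of $\mu_0$.* On $\Pi$, put

$$
Q_x=\lambda^{-1}\,\mathrm d\kappa_x\,\mathrm da_x\quad(x=0,1),\qquad Q_2=\gamma^{-1}\,\mathrm d\gamma\,\mathrm d\rho.
$$

Then $H|_\Pi=(1-\mu_1)(Q_0+Q_2)+\mu_1(Q_1+Q_2)$. Varying $\mu_1$ shows that the three rank-four forms $Q_0+Q_2$, $Q_1+Q_2$ and $Q_0-Q_1$ belong to $\mathcal L$.

Let $\mathcal U_i$ be the span of the two linear factors of $Q_i$, and let $\mathcal W_i=\mathrm{span}(\mathrm d\theta_{2i+1},\mathrm d\theta_{2i+2})$, for $i=0,1,2$. To each quadratic form, associate the space of linear forms that vanish on its kernel. For the three forms above, these spaces are the three distinct sums $\mathcal U_i\oplus\mathcal U_j$. For a rank-four member of $\mathcal L$, the space is one of the three sums $\mathcal W_i\oplus\mathcal W_j$. Taking pairwise intersections gives $\mathcal U_i=\mathcal W_i$ for all $i$, after reordering the pairs.

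Comparing the components of $Q_0+Q_2$ and $Q_1+Q_2$ in these direct sums shows that each $Q_i$ is a multiple of $\mathrm d\theta_{2i+1}\,\mathrm d\theta_{2i+2}$. The factors of a nonzero product of two linear forms are unique up to order and scale. After reordering within pairs, $\mathrm d\xi_j$ is therefore a nonzero multiple of $\mathrm d\theta_j$ on $\Pi$, for $j\le6$.

At each point exactly one ordering has this property, and each ordering has it on a relatively closed subset of $\Omega$. Since $\Omega$ is connected, one ordering works everywhere. On a small box in the $\theta$ coordinates, we thus have

$$
\xi_j=\Xi_j(\theta_j,\mu_0)\qquad(j=1,\ldots,6),
$$

where $\Xi_j$ is strictly monotone in its first argument. Shrink the box so that (S6) holds on it for every tolerable set. It remains to remove the dependence of $\Xi_j$ on $\mu_0$ and to identify $(\theta_8,\theta_9)$.

*Step 3: a separation property.* Call a subset of the box a *slice* if it is obtained by fixing $\theta_8$, $\theta_9$, and one coordinate from each of the three pairs. The free coordinates form a tolerable set, so $b(p,p')=0$ for all $p,p'$ in a slice.

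Fix distinct values $\mu$ and $\mu'$ of $\mu_0$. Let $p$ and $p'$ range over the parts of a slice where $\mu_0=\mu$ and $\mu_0=\mu'$, respectively. The first term of (4) is $F(p)-F(p')$, where

$$
F=(\mu-\mu')\{(1-\mu')g_1+\mu'g_0\}.
$$

The sum $K(p,p')$ of the other two terms therefore equals $F(p')-F(p)$. In particular, $K(p,p')-K(\tilde p,p')$ does not depend on $p'$. Consequently, if

$$
K(p,p')=\text{constant}+\sum_lu_l(p)\,h_l(p')
$$

and the functions $1,h_1,h_2,\ldots$ are linearly independent, then every $u_l$ is constant.

*Step 4: $a_0$, $a_1$ and $\rho$.* Use a slice that fixes $\theta_2,\theta_4,\theta_6$. The differences $e_x=a_x-a_x'$ and $e_2=\rho-\rho'$ are constants, while $(\kappa_0,\kappa_1,\gamma)$ and $(\kappa_0',\kappa_1',\gamma')$ range over open sets. Put $A_x=w_xe_x/\gamma$, a function of $p$. Since $\kappa_1'=\kappa_0'+\lambda'$,

$$
K=e_2-\gamma'\Big(\frac{e_2}\gamma+A_1\Big)+\frac{\gamma'}{\lambda'}(A_0\kappa_0+A_1\kappa_1)-\frac{\gamma'\kappa_0'}{\lambda'}(A_0+A_1).
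$$

The functions $1$, $\gamma'$, $\gamma'/\lambda'$ and $\gamma'\kappa_0'/\lambda'$ are linearly independent. By Step 3, there are constants $k_1,k_2,k_3$ with

$$
A_0+A_1=k_1,\qquad A_0\kappa_0+A_1\kappa_1=k_2,\qquad e_2/\gamma+A_1=k_3.
$$

The first two equations give $A_1=(k_2-k_1\kappa_0)/\lambda$. Hence $e_2/\gamma+(k_2-k_1\kappa_0)/\lambda$ is constant on an open set of $(\gamma,\kappa_0,\lambda)$. This forces $e_2=k_1=k_2=0$. Then $A_0=A_1=0$, and so $e_0=e_1=0$.

The slice and the values $\mu,\mu'$ were arbitrary. Thus $a_0,a_1,\rho$ depend only on $\theta_2,\theta_4,\theta_6$, respectively.

*Step 5: $\kappa_0$ and $\kappa_1$.* Use a slice that fixes $\theta_1,\theta_3,\theta_6$. Now $\rho=\rho'$ by Step 4. The quantities $\kappa_x-\kappa_x'$ and $\lambda'$ are constants, while $(a_0,a_1,\gamma)$ and $(a_0',a_1',\gamma')$ range over open sets. Put $B_x=w_x(\kappa_x-\kappa_x')/(\gamma\lambda')$. Then

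$$
K=\gamma'(B_0a_0+B_1a_1)-\gamma'a_0'B_0-\gamma'a_1'B_1.
$$

By Step 3, $B_0$, $B_1$ and $B_0a_0+B_1a_1$ are constant. Since $(a_0,a_1)$ varies freely, $B_0=B_1=0$. Thus $\kappa_0$ depends only on $\theta_1$, and $\kappa_1$ only on $\theta_3$.

*Step 6: $g_0$ and $g_1$.* On the slices of Steps 4 and 5, we now have $K=0$. The equations $b(p,p')=b(p',p)=0$ give

$$
(1-t)(g_1-g_1')+t(g_0-g_0')=0\qquad\text{for }t=\mu\text{ and }t=\mu'.
$$

Since $\mu\ne\mu'$, we obtain $g_x=g_x'$ for both $x$. Two points with the same value of $\mu_0$ can each be compared with a third point that has a different value. Hence $(g_0,g_1)$ is constant on each of these slices. Every coordinate other than $\theta_6,\theta_8,\theta_9$ is free in at least one of the two types of slice. Thus $(g_0,g_1)$ depends only on $(\theta_6,\theta_8,\theta_9)$.

*Step 7: $\gamma$, and the dependence on $\theta_6$.* Use a slice that fixes $\theta_1,\theta_3,\theta_5$. On it, $\kappa_x=\kappa_x'$, and $\gamma=\Gamma(\mu_0)$ for some positive function $\Gamma$. Fix two distinct values of $\theta_6$, one for $p$ and one for $p'$. By Steps 4 and 6, the ratios $s_x=(g_x-g_x')/(\rho-\rho')$ are constants. Put $L(t)=(1-t)s_1+ts_0$. Dividing $b(p,p')=0$ by $\rho-\rho'$ gives

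$$
\Gamma(\mu')/\Gamma(\mu)=1+(\mu-\mu')L(\mu')
$$

for all $\mu,\mu'$ in an open interval. Multiply this identity by the one with $\mu$ and $\mu'$ exchanged:

$$
\{1+(\mu-\mu')L(\mu')\}\{1+(\mu'-\mu)L(\mu)\}=1.
$$

This is a polynomial identity, so both factors are constant. They equal one when $\mu=\mu'$, and hence $L\equiv0$. It follows that $\Gamma$ is constant and $s_0=s_1=0$.

Thus $\gamma$, and hence $\omega$, depends only on $\theta_5$, and $(g_0,g_1)$ depends only on $(\theta_8,\theta_9)$. The members of $\Delta$ have linearly independent differentials, so all these relations are locally invertible with $C^1$ inverses. This proves (i) and (ii). ∎

## References

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

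Chen, H. Y. (2007). A semiparametric odds ratio model for measuring association. *Biometrics*, 63, 413–421.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21, C1–C68.

Evans, K., Fulcher, I., and Tchetgen Tchetgen, E. J. (2020). A coherent likelihood parametrization for doubly robust estimation of a causal effect with missing confounders. arXiv:2007.10393.

Han, P. and Wang, L. (2013). Estimation with missing data: beyond double robustness. *Biometrika*, 100, 417–430.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Li, W., Liu, J., Ding, P., and Geng, Z. (2024). Identification and multiply robust estimation of causal effects via instrumental variables from an auxiliary population. arXiv:2407.18166.

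Lipkovitz, R. (2026). Any-one robust treatment effect estimation with higher-order Neyman orthogonality. arXiv:2612.31778.

Matoušek, J. (2003). *Using the Borsuk–Ulam Theorem*. Springer.

Molina, J., Rotnitzky, A., Sued, M., and Robins, J. M. (2017). Multiple robustness in factorized likelihood models. *Biometrika*, 104, 561–581.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, volume 4, 2111–2245. Elsevier.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 285–319.

Robins, J. M. and Rotnitzky, A. (2001). Comment on "Inference for semiparametric models: some questions and an answer." *Statistica Sinica*, 11, 920–936.

Rotnitzky, A., Robins, J. M., and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.

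Rotnitzky, A., Smucler, E., and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. *Biometrika*, 108, 231–238.

Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *Journal of Econometrics*, 170, 491–498.

Tchetgen Tchetgen, E. J., Robins, J. M., and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika*, 97, 171–180.

Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *Journal of the Royal Statistical Society, Series B*, 80, 531–550.

Ying, A. (2024). A geometric perspective on double robustness by semiparametric theory and information geometry. arXiv:2404.13960.
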